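# Unitary Branching Programs: Near-Linear Simulation in Bounded Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A unitary branching program of bounded dimension has a continuum of states, and its instructions may carry unlimited precision. We ask how many instructions this saves over a program with a bounded number of states, when the input may be read repeatedly and the answer is protected by a gap $\delta$. It saves very little. For every $\varepsilon>0$, a $\delta$-gapped program of length $\ell$ is equivalent to a permutation branching program of constant width and length $\ell^{1+\varepsilon}b^{O(\log^* b)}$, where $b\approx\log(1/\delta)$. The width does not depend on $\delta$. The best published bound we know of is superpolynomial, even for constant gap. We also show that linear length is impossible, and that removing the $\log^* b$ would place $\mathsf{PNC}^1$ in non-uniform $\mathsf{NC}^1$.

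## 1. Introduction

A branching program over a group lets the input select a sequence of group elements, and classifies the input by their product. Over a fixed finite group, programs of polynomial length compute only functions in $\mathsf{NC}^1$, and over $\mathbb S_5$ they compute all of them (Barrington, 1989). Díaz Andino et al. (2021) take the group to be $U(k)$, so that programs can be trained by gradient descent. They prove that a read-once program with gap $\delta$ can be turned back into a finite automaton with $(n/\delta)^{O(k^2)}$ states. The number of states grows with $n$ and $1/\delta$, so this does not bring us back to bounded width.

Little has been published on the cost of doing so. Ablayev et al. (2002) obtain bounded width with no loss in length for *syntactic* programs of constant gap. In those programs the gap must hold even on inconsistent paths, which give one variable different values at different times. Cosentino et al. (2013) dequantize read-once quantum formulas, and Roychowdhury & Vatan (2001) simulate general quantum formulas by Boolean circuits. For an arbitrary gapped program of length $\ell$, one can round the matrices, multiply them in depth $O(\log\ell\log^*\ell)$ (Jung, 1985), and apply Barrington's theorem. This gives length $\ell^{O(\log^*\ell)}$.

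In this work, we determine the optimal exponent of such a simulation. Length $O(\ell^{1+\varepsilon})$ suffices, with a width that depends only on $k$ and $\varepsilon$. This holds whenever $\log(1/\delta)\le \ell^{o(1/\log^*\ell)}$, and it holds separately for the number of times each symbol is read. In particular, a read-once program that separates a dataset with inverse polynomial gap can be replaced by one with $O(1)$ states that reads each symbol $O(n^\varepsilon)$ times. The same near-linear length bound holds for quantum formulas.

The difficulty is that rounding errors accumulate, so partial products need about $\log\ell$ bits, which the simulator cannot store. We therefore use two recursions. At low precision, one table lookup multiplies a huge constant number of blocks and asks for slightly more precision. At high precision, a correction step asks for long products at half the precision, and for short blocks that enter only through a sum. The lookups pay for the corrections.

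Several ingredients are borrowed. The lookup gadget is from Potechin (2017), and we use it recursively in the spirit of Cleve (1991) and Cook & Mertz (2020). Sums use carry-save counters (Paterson et al., 1992). The correction is a Newton step, as in parallel solvers for recurrences (Bellen & Zennaro, 1989), and is related to error reduction for random walks (Ahmadinejad et al., 2020). For very small gaps we adapt Jung's recursive Chinese remaindering.

## 2. Unitary Branching Programs

Logarithms are in base 2, and $[\![s]\!]=\{0,\dots,s-1\}$. All models are non-uniform.

**Branching Programs.** A program of length $\ell$ and arity $s$ over a group $G$ has indices $j_1,\dots,j_\ell$ and instructions $I_1,\dots,I_\ell\in G^s$. Its value on $W\in[\![s]\!]^n$ is
$$value(B,W)=I_1[W[j_1]]\cdots I_\ell[W[j_\ell]],$$
and its output is a function of this value. Programs over $\mathbb S_w$ are permutation programs of width $w$.

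**Gap.** A $k$-dimensional unitary branching program has $G=U(k)$ and class representatives $X_0,X_1\in U(k)$. For matrices with columns $y_i$ and $x_i$, let $\mathsf{MD}(Y,X)=\sum_i|1-\langle y_i,x_i\rangle|^2$. With $Y=value(B,W)$, put
$$\Delta_B(W)=\mathsf{MD}(Y,X_0)-\mathsf{MD}(Y,X_1).$$
The output is 1 exactly when $\Delta_B(W)>0$. The program is *$\delta$-gapped* if $|\Delta_B(W)|>\delta$ for all $W$. A constant number of classes can be handled by treating each pair of classes separately.

**Theorem 1.** *For every $k$ and $\varepsilon>0$ there are constants $w$ and $C$ with the following property. Let $B$ be a $k$-dimensional unitary branching program of length $\ell$, let $0<\delta<1$, and let $b=2+\lceil\log(1/\delta)\rceil$. Then some program over $\mathbb S_w$ agrees with $B$ on every $W$ with $|\Delta_B(W)|>\delta$, and reads each symbol at most $\ell^{\varepsilon}b^{C\log^* b}$ times as often as $B$ does. In particular, its length is at most $\ell^{1+\varepsilon}b^{C\log^* b}$.*

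The proof occupies Sections 3 to 5. Throughout, $0<\varepsilon<1$ is fixed. We prove the bound with $12\varepsilon$ in place of $\varepsilon$, which is equivalent.

## 3. Arithmetic in Bounded Width

**Cost.** Let $r\ge2$ be a constant, to be chosen in Proposition 6. Let $\Omega$ be the set of pairs $(h,o)$ with $h:\mathbb F_2^r\to\mathbb F_2$ and $o\in\mathbb F_2$, and let $\sigma(h,o)=(h,o+1)$. Our width will be $|\Omega|$.

Let $u$ be a non-negative vector indexed by variables $y_1,y_2,\dots$ that range over $[\![s]\!]$. A Boolean function $f$ *has cost $u$* if $\sigma^{f(y)}$ equals a fixed product of constant permutations of $\Omega$ and factors $\sigma^{g(y_j)}$, with at most $u_j$ factors involving $y_j$. Here each $g$ is a map $[\![s]\!]\to\{0,1\}$. Merging the constants into their neighbours gives a permutation program that reads $y_j$ at most $u_j$ times.

An integer-valued function has cost $u$ if each of its bits, in two's complement, has cost $u$. The first lemma is Potechin's construction, arranged so that it can be nested.

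**Lemma 2.** *If $f_1,\dots,f_m$ have costs $u_1,\dots,u_m$ and $m\le r$, then every Boolean function $g(f_1,\dots,f_m)$ has cost $4\sum_iu_i$.*

*Proof.* Pad with constant functions so that $m=r$. For $z\in\mathbb F_2^r$, let $T_z(h,o)=(h(\cdot+z),o)$. For each unit vector $e_i$, the map $T_{e_i}\sigma$ is an involution without fixed points, so it is conjugate to $\sigma$. With $z=(f_1,\dots,f_r)$, one use of each $\sigma^{f_i}$ therefore yields
$$T=\prod_i(T_{e_i}\sigma)^{f_i}=T_z\sigma^{|z|}.$$
Let $A(h,o)=(h+g,o)$ and $E(h,o)=(h,o+h(0))$. Then $TAT$ adds $g(\cdot+z)$ to $h$ and fixes $o$. Hence $(E\,TAT)^2$ restores $h$ and adds $g(z)$ to $o$. This product contains four copies of $T$. ∎

**Observation 3.** *If $N\ge 2$ bits have cost $u$, then the outputs of a fan-in two circuit of depth $O(\log N)$ on these bits have cost $N^{O(1)}u$. The exponent does not depend on $r$.*

Indeed, each level multiplies the cost by at most 8. The observation covers comparison, multiplication, iterated addition and division with remainder (Beame et al., 1986). It therefore also covers Chinese remaindering with fixed moduli.

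Long sums need a better bound. A *$\tau$-gate* is a sum of at most $\tau$ terms, each an integer constant times a product of at most four inputs.

**Lemma 4.** *There are $r_0,C_0$ depending only on $\varepsilon$, and an absolute constant $c$, such that the following holds for $r\ge r_0$. Suppose the constants and inputs of a $\tau$-gate have $N\ge2$ bits. Let $u$ be the sum of the costs of its inputs, counted with multiplicity. Then its output has cost $C_0\tau^\varepsilon(N+\log\tau)^cu$.*

*Proof.* By Observation 3, the costs of the terms add up to $N^{O(1)}u$. We sum the terms modulo $2^{N'}$, where $N'=O(N+\log\tau)$ is large enough to exclude overflow. Choose $m$ so large that $\lambda=\lceil\log(m+1)\rceil$ satisfies $4\lambda\le(m/2\lambda)^\varepsilon$, and let $r_0=m$.

While more than $m$ summands remain, split them into as few groups of size at most $m$ as possible. Replace each group by $\lambda$ new summands, as follows. Count the ones in column $i$ of the group, and put bit $j$ of this count in position $i+j$ of new summand $j$. This preserves the sum modulo $2^{N'}$.

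By Lemma 2, each new summand has four times the total cost of its group. Thus a round multiplies the total cost by $4\lambda$, and it divides the number of summands by at least $m/2\lambda$. All rounds together multiply the total cost by at most $\tau^\varepsilon$. Add the remaining summands using Observation 3. ∎

## 4. Correcting a Coarse Approximation

We work with trees of products, since this also covers quantum formulas.

**Contraction Formulas.** Let $V$ be a real normed space of dimension $d$. By Auerbach's lemma, $V$ has a basis of unit vectors in which every coordinate of a vector $a$ has absolute value at most $\|a\|$. Fix such a basis.

A *contraction formula* is a binary tree whose internal nodes carry bilinear maps $g:V\times V\to V$ with $\|g(a,a')\|\le\|a\|\|a'\|$. Each leaf carries a vector of norm at most 1, which is either constant or a function of one variable. Different leaves use different variables.

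For real $\ell>0$, let $\mathcal F(\ell)$ be the set of coordinates of values of contraction formulas with at most $\max(1,\ell)$ variables. Each $\varphi\in\mathcal F(\ell)$ comes with its formula, and $\chi_\varphi$ is the indicator vector of the variables of that formula.

**Lemma 5.** *There is an integer $\kappa=\kappa(d)$ with the following property. For every $\ell\ge1$, $\varphi\in\mathcal F(\ell)$ and integer $t\ge2$, there is a $\kappa t$-gate $P$ with constants $\pm1$ whose inputs are functions of two kinds, coarse and fine, such that:*

1. *Each term has at most three coarse factors. They lie in $\mathcal F(\ell)$ and use only variables of $\varphi$.*
2. *Each term has at most one fine factor. The fine inputs $\psi$ lie in $\mathcal F(\ell/t)$, occur once each, and satisfy $\sum_\psi\chi_\psi\le\kappa\chi_\varphi$.*
3. *If every fine input differs by at most $\eta$ on two assignments, then $\varphi$ differs by at most $\kappa t\eta$.*
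4. *If the coarse inputs are supplied with error at most $\eta\le1$, and the fine inputs with error at most $\eta^2$, then $|P-\varphi|\le\kappa t\eta^2$.*

*Proof.* We first partition the tree. Let $\theta=\lfloor\ell/2t\rfloor$, and mark every $(\theta+1)$-th variable leaf from left to right. Also mark the lowest common ancestors of pairs of marked leaves. Fewer than $2t$ leaves and fewer than $2t$ internal nodes are marked. Deleting the edges at marked nodes leaves at most $8t$ components, which we call parts. The parts form a rooted tree, with root part $o$.

A marked part is a single node. An unmarked part has at most one child part, since otherwise it would contain a lowest common ancestor of two marked leaves. Its variable leaves therefore form at most two runs of consecutive unmarked variable leaves, and there are at most $2\theta\le\ell/t$ of them.

Each part $v$ thus computes a multilinear map $G_v$ of at most two arguments, namely the values of its child parts. Let $a_v$ be the value at the top of $v$. Let $\Lambda_v$ be the linear map by which the rest of the formula turns $a_v$ into $a_o$. All these objects have norm at most 1, and their entries are obtained by inserting basis vectors as constant leaves.

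The fine inputs are the entries of the $G_v$. The coarse inputs are the entries of the $a_v$ and $\Lambda_v$. Writing tildes for the supplied values, let $P$ be the coordinate corresponding to $\varphi$ of
$$\tilde a_o+\sum_v\tilde\Lambda_v\Big(\tilde G_v\big((\tilde a_{v'})_{v'}\big)-\tilde a_v\Big),\tag{1}$$
where $v'$ ranges over the children of $v$. Expanding in coordinates gives items 1 and 2. For item 3, change the assignment in one part at a time. Each step changes one $G_v$, and hence $\varphi$, by at most $d^3\eta$.

For item 4, implied constants depend only on $d$. Let $\xi_v=\tilde a_v-a_v$. For a child $v'$ of $v$, let $D_{v'}$ be $G_v$ with its other argument, if any, fixed at the true value. Then $\Lambda_{v'}=\Lambda_vD_{v'}$, and multilinearity gives
$$R_v:=G_v\big((\tilde a_{v'})_{v'}\big)-\tilde a_v=\sum_{v'}D_{v'}\xi_{v'}-\xi_v+O(\eta^2).$$
Apply $\Lambda_v$ and sum over $v$. The first-order terms cancel, except at the root, so
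$$\sum_v\Lambda_vR_v=-\xi_o+O(t\eta^2).$$
Thus (1), with the true $\Lambda_v$ and $G_v$, equals $a_o+O(t\eta^2)$. Since $R_v=O(\eta)$, replacing $\Lambda_v$ by $\tilde\Lambda_v$ changes each summand by $O(\eta^2)$. So does then replacing $G_v$ by $\tilde G_v$. ∎

## 5. A Near-Linear Simulation

A *$b$-approximation* of $\varphi$ is a function $\tilde\varphi$ with values in $2^{-b}\mathbb Z$ and $|\tilde\varphi-\varphi|\le2^{-b}$. We represent it by the $(b+3)$-bit integer $2^b\tilde\varphi$. Let $\rho(\ell,b)$ be the least $\rho$ such that every $\varphi\in\mathcal F(\ell)$ has a $b$-approximation of cost $\rho\chi_\varphi$. For $\ell<2$ there is at most one variable, so $\rho(\ell,b)\le1$ for every $b$.

### 5.1. Low Precision

**Proposition 6.** *There are $r\ge r_0$ and $K\ge1$, depending only on $d$ and $\varepsilon$, such that $\rho(\ell,b)\le K\ell^{3\varepsilon}2^{\varepsilon b}$ for all $\ell\ge1$ and all integers $b\ge1$.*

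*Proof.* Lemma 5 gives two recurrences.

*Lookup.* Let $b'=b+\lceil\log\kappa t\rceil+2$, and take $b'$-approximations of the fine inputs. If they coincide on two assignments, then $\varphi$ differs by at most $2^{-b-1}$, by item 3. For each tuple of approximate values that occurs, choose one assignment producing it, and round its value of $\varphi$ to the nearest multiple of $2^{-b}$. This defines a $b$-approximation as a function of at most $\kappa t(b'+3)$ bits. If $r\ge\kappa t(b'+3)$, Lemma 2 gives
$$\rho(\ell,b)\le4\kappa(b'+3)\,\rho(\ell/t,b').\tag{2}$$

*Correction.* Let $b_1=\lceil(b+\log\kappa t+1)/2\rceil$. Evaluate $P$ on $b_1$-approximations of the coarse inputs and $2b_1$-approximations of the fine inputs. By item 4 the error is at most $2^{-b-1}$, so rounding gives a $b$-approximation. After scaling by $2^{5b_1}$, this is a $\kappa t$-gate on integers of $O(b_1)$ bits. Lemma 4 and Observation 3 give
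$$\rho(\ell,b)\le C_1t^\varepsilon(b+\log t)^{c_1}\big(t\,\rho(\ell,b_1)+\rho(\ell/t,2b_1)\big).\tag{3}$$
Here $t\ge2$ is arbitrary, and $C_1,c_1$ do not depend on the choice of $r\ge r_0$.

Write $\Phi=K\ell^{3\varepsilon}2^{\varepsilon b}$. We use induction on $(\lfloor\ell\rfloor,b)$ in lexicographic order, the case $\ell<2$ being clear. Both $b'$ and $2b_1$ are at most $b+\log8\kappa t$. Hence both $\rho(\ell/t,b')$ and $\rho(\ell/t,2b_1)$ are at most
$$1+8\kappa t^{-2\varepsilon}\Phi,$$
where the term 1 covers the case $\ell/t<1$.

For large $b$, use (3) with $t=\lceil b^{(c_1+1)/\varepsilon}\rceil$. Then $b_1=b/2+O(\log b)<b$, and
$$\frac{\rho(\ell,b)}{\Phi}\le C_1t^\varepsilon(b+\log t)^{c_1}\Big(t\,2^{-\varepsilon(b-b_1)}+2^{-\varepsilon b}+8\kappa t^{-2\varepsilon}\Big).$$
The right side tends to 0 as $b\to\infty$. So the induction step holds for $b>b_0$, where $b_0$ is independent of $r$ and $K$.

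For $b\le b_0$, use (2) with a constant $t$. Let $b'_0$ be the value of $b'$ at $b=b_0$. Since $b'_0$ grows only logarithmically in $t$, we can fix $t$ with $32\kappa^2(b'_0+3)t^{-2\varepsilon}\le1/2$. Now set
$$r=\max\big(r_0,\ \kappa t(b'_0+3)\big),\qquad K=8\kappa(b'_0+3).$$
Then (2) gives $\rho(\ell,b)\le K/2+\Phi/2\le\Phi$. ∎

### 5.2. High Precision

Proposition 6 already handles inverse polynomial gaps. For smaller gaps, we repeat the correction without intermediate rounding and evaluate the resulting formula by modular arithmetic. The next lemma follows Jung (1985), but charges much less for long sums.

**Lemma 7.** *There are $\tau_0=\tau_0(\varepsilon)$ and an absolute constant $c_2$ such that the following holds for $\tau\ge\tau_0$, $N\ge2$ and $2\le p\le2^N$. Consider a tree of $\tau$-gates of height at most $D$, whose leaves are residues modulo $p$ with costs adding up to $u$. Its value modulo $p$ has cost*
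$$N^{c_2}\big(\tau^{2\varepsilon}2^{c_2\log^*N}\big)^Du.$$

*Proof.* Reduce all constants modulo $p$. Let $\nu(N)=O(\log^*N)$ be the number of iterations of $N\mapsto\lceil4\log N\rceil$ needed to reach a value at most $\log\tau$. By induction on $\nu=\nu(N)$, we prove the bound $N^{2a}(\tau^{2\varepsilon}2^{2a\nu})^Du$ for an absolute constant $a$.

If $N\le\log\tau$, evaluate gate by gate, reducing modulo $p$. By Lemma 4 and Observation 3, each level multiplies the cost by $O(\tau^\varepsilon(\log\tau)^{O(1)})\le\tau^{2\varepsilon}$.

Otherwise $N>\log\tau_0$ is large. Let $N'=\lceil4\log N\rceil$ and $\mu=\lceil\log N\rceil$. First consider a tree of height $j\le\mu$, evaluated over the integers. A gate with inputs below $2^m$ has output below $2^{4m+2N}$. So the value has at most $2\cdot4^\mu N\le8N^3$ bits. It is determined by its residues modulo the first $8N^3$ primes, each of which is at most $N^4\le2^{N'}$.

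Reduce the leaves modulo each of these primes, apply the induction hypothesis, reconstruct the integer, and reduce it modulo $p$. By Observation 3, the conversions together cost a factor $N^a$, which defines $a$. Since $N'^2\le N$, the resulting cost is at most
$$N^{2a}\big(\tau^{2\varepsilon}2^{2a(\nu-1)}\big)^ju.$$

Cut a general tree into $\lceil D/\mu\rceil$ layers of height at most $\mu$, and apply this bound layer by layer. The claim follows from $N^{2a\lceil D/\mu\rceil}\le N^{2a}2^{2aD}$. ∎

**Theorem 8.** *For all $\ell\ge1$ and $b\ge2$, we have $\rho(\ell,b)\le\ell^{12\varepsilon}b^{C\log^*b}$, where $C$ depends only on $d$ and $\varepsilon$.*

*Proof.* Assume $\ell\ge2$. Let $\lambda=\log^*(\ell b)$ and $t=2^{A\lambda}$, where $A$ is a large integer constant. Put
$$\tau=\kappa t,\quad H=\lceil\log\ell/\log t\rceil,\quad J=\lceil\log(b+1)\rceil,\quad \Gamma=\tau^{H+1},\quad \beta=2^J+\lceil\log\Gamma\rceil.$$
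For $0\le h\le H$, $0\le j\le J$ and $\varphi\in\mathcal F(t^h)$, we define a tree $T(\varphi,h,j)$ of $\tau$-gates that approximates $\varphi$ with error at most
$$E(h,j)=\tau^h\,\Gamma^{-1}2^{-2^j}.$$

- If $h=0$, it is a leaf holding a $\beta$-approximation, of cost $\chi_\varphi$.
- If $h>0$ and $j=0$, it is a leaf holding a $(\lceil\log\Gamma\rceil+1)$-approximation. By Proposition 6, this has cost $M\chi_\varphi$ with $M=Kt^{3\varepsilon H}(4\Gamma)^\varepsilon$.
- Otherwise it is the gate $P$ of Lemma 5, with a copy of $T(\cdot,h,j-1)$ at each occurrence of a coarse input and $T(\cdot,h-1,j)$ at each fine input.

The error bound is immediate for leaves. In the third case, $\tau^{h+1}\le\Gamma$ gives $E(h,j-1)^2\le E(h-1,j)\le1$. So item 4 of Lemma 5 bounds the error by $\tau E(h-1,j)=E(h,j)$.

The leaf costs of $T(\varphi,h,j)$ add up to at most $M(2\kappa)^h(6\tau)^j\chi_\varphi$. Indeed, by induction and items 1 and 2, the coarse subtrees and the fine subtrees each contribute at most half of this amount.

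Now let $\varphi\in\mathcal F(\ell)\subseteq\mathcal F(t^H)$. The tree $T(\varphi,H,J)$ has height at most $D=H+J$ and error at most $2^{-b-1}$. Its leaves are multiples of $2^{-\beta}$. So its value times $2^{\beta4^D}$ is an integer of absolute value at most $2^{\beta4^D+1}$. This integer is determined by its residue modulo $p=2^N-1$, where $N=\beta4^D+3$.

As $p$ is odd, we can map the leaves to residues modulo $p$, apply Lemma 7, recover the value and round it. For an absolute constant $c_3$, this gives
$$\rho(\ell,b)\le N^{c_3}\big(\tau^{2\varepsilon}2^{c_2\log^*N}\big)^{H+J}M(2\kappa)^H(6\tau)^J.\tag{4}$$

If $A$ is large, then $\tau_0\le\tau\le t^2$, and therefore
$$M\le4Kt^{5\varepsilon H+2},\qquad N\le2t\cdot8^{H+J}.$$
It follows that $\log N=O(A\log(\ell b))$, so $\log^*N\le\lambda+O(\log^*A)$. We can thus choose $A$ so that also $2^{c_2\log^*N}\le t^\varepsilon$ and $2\kappa8^{c_3}\le t^\varepsilon$. Since $t^H<\ell t$, inequality (4) becomes
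$$\rho(\ell,b)\le t^{11\varepsilon H+O(J)}\le\ell^{11\varepsilon}b^{O(\lambda)}.$$
If $b\ge\log\ell$, then $\lambda\le\log^*b+2$. Otherwise $b^{O(\lambda)}\le(\log\ell)^{O(\log^*\ell)}=O(\ell^\varepsilon)$. Constant factors are absorbed by increasing $C$. ∎

### 5.3. Consequences

*Proof of Theorem 1.* Give each instruction of $B$ its own variable. Then the value $Y$ is computed by a contraction formula over $\mathbb C^{k\times k}$ with the operator norm, and $d=2k^2$.

The quantity $\Delta_B$ is a quadratic polynomial in the coordinates of $Y$, with coefficients bounded in terms of $k$. Approximating coordinates and coefficients to $b+O_k(1)$ bits determines it with error less than $\delta$. By Theorem 8 and Observation 3, the sign of this estimate is computed by a program of width $|\Omega|$ that reads each new variable at most $\ell^{12\varepsilon}b^{O(\log^*b)}$ times. Substitute the original symbols for the new variables. ∎

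Together with Barrington's theorem, this gives the following.

**Corollary 9.** *Unitary branching programs of bounded dimension, polynomial length and gap $\delta$ with $\log(1/\delta)\le n^{O(1/\log^*n)}$ compute exactly the functions in $\mathsf{NC}^1$.*

A quantum formula is a tree of channels, each mapping at most $a$ qubits to one qubit, with classical input bits or constants at the leaves (Roychowdhury & Vatan, 2001).

**Corollary 10.** *For fixed $a$ and $\varepsilon$, every function computed with bounded error by a quantum formula with $\ell$ input leaves has a permutation program of constant width and length $O(\ell^{1+\varepsilon})$.*

*Proof.* Let $V$ be the Hermitian operators on $a$ qubits with the trace norm, and pad smaller states with qubits in state $|0\rangle$. A gate can collect its arguments one at a time through maps $(S,S')\mapsto\Psi(S\otimes S')$ with $\Psi$ a channel. These maps are bilinear contractions, and unary gates can be absorbed into them or into the leaves. The acceptance probability is a fixed linear function of the final value. Apply Theorem 8 with constant $b$, as above. ∎

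## 6. Limits of the Simulation

For syntactic programs of constant gap, the length can be preserved exactly. Under the gap condition of Section 2 it cannot, even up to a constant factor. The construction combines Gray-code sequences of rotations (Möttönen et al., 2004) with a triangular encoding from coin weighing (Lindström, 1965).

**Theorem 11.** *For every $w$ and infinitely many $\ell$, some Boolean function has a $\frac12$-gapped unitary branching program of dimension 5 and length $\ell$, but requires length $\Omega(\ell\log\ell/\log\log\ell)$ in width $w$.*

*Proof.* Take $2m$ input bits, and let $y_j\in\{0,1,2\}$ be the sum of the $j$-th pair. Put $z_j=i^{y_j}$, where $i=\sqrt{-1}$. Let $\Theta=\sum_{S\subseteq[m]}\theta_S\prod_{j\in S}z_j$ be any multilinear complex polynomial.

Use basis vectors $e_0,\dots,e_4$, and run through the sets $S$ in a cyclic Gray code, starting and ending at $\emptyset$. When $j$ enters or leaves $S$, shift $e_0,\dots,e_3$ cyclically by $y_j$ or $-y_j$, respectively. Once for each $S$, multiply $e_a$ by $\exp(i\operatorname{Re}(\theta_Si^a))$ for $0\le a\le3$. This program has length $O(2^m)$. Its value $M$ satisfies $Me_0=e^{i\operatorname{Re}\Theta}e_0$ and $Me_4=e_4$.

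For $S\subseteq[m]$ and $1\le q\le|S|/8$, let $y^{S,q}$ be 2 on the first $8q$ elements of $S$, 1 on the rest of $S$, and 0 elsewhere. These points form a set $Q$ of size $\Omega(m2^m)$. We claim that $\operatorname{Re}\Theta$ can be prescribed on $Q$ modulo $2\pi$, up to error $\pi/15$.

Let $\alpha(z)=(z-i)/(1-i)$ and $\beta(z)=(z-1)/(i-1)$. Then $\alpha(1)=1$, $\beta(1)=0$, $\beta(i)=1$ and $\beta(-1)=1+i$. Take
$$\Theta=\sum_Sc_S\prod_{j\in S}\beta(z_j)\prod_{j\notin S}\alpha(z_j),\qquad c_S\in\mathbb R.$$
Since $(1+i)^8=16$, its value at $y^{S,q}$ is $16^qc_S$ plus a quantity depending only on the $c_T$ with $T\subsetneq S$. Choose the $c_S$ in order of increasing $|S|$. For $q=1,2,\dots$ in turn, move $c_S$ by at most $\pi16^{-q}$ to make the angle at $y^{S,q}$ exact. Later moves change that angle by at most $\pi/15$. This proves the claim, and we prescribe an angle in $\{0,\pi\}$ at each point.

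A string lies in $Q$ exactly when no 1 precedes a 2 and the number of 2s is a positive multiple of 8. This test is in $\mathsf{NC}^1$. By Barrington's theorem, there is a program of length $m^{O(1)}$ whose value $Z$ is the identity on $Q$, and otherwise a 5-cycle sending $e_0$ to $e_4$.

Consider the program with value $Y=Z^{-1}MZ$, with $X_0$ the identity and $X_1=\operatorname{diag}(-1,1,1,1,1)$. Then $\Delta_B=-4\operatorname{Re}Y_{00}$. This has absolute value greater than 3 on every input, and its signs on $Q$ are arbitrary.

We obtain $2^{\Omega(m2^m)}$ functions with $\ell=\Theta(2^m)$. Programs of width $w$ and length $L$ on $2m$ bits compute only $m^{O_w(L)}$ functions. Hence one of our functions needs $L=\Omega(m2^m/\log m)$. ∎

We next consider the dependence on the gap. The class $\mathsf{PNC}^1$ consists of the predicates $F(x)>0$, where $F$ is an arithmetic formula of depth $O(\log n)$ with binary sums and products, and with input bits and $0,\pm1$ at the leaves (Caussinus et al., 1998). To our knowledge, it is open whether this class equals $\mathsf{NC}^1$. The next proof adapts the commutators of Ben-Or & Cleve (1992).

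**Proposition 12.** *Every function in $\mathsf{PNC}^1$ has unitary branching programs of dimension 2, polynomial length and gap $2^{-n^{O(1)}}$. Hence a length bound of $(\ell b)^{O(1)}$ in Theorem 1 would imply $\mathsf{PNC}^1=\mathsf{NC}^1$.*

*Proof.* Replace $F$ by $2F-1$, so that $|F|\ge1$. Pad it to a complete binary tree of depth $D=O(\log n)$ with alternating layers of sums and products. The two children of a gate then have the same formal degree.

Identify $SU(2)$ with the unit quaternions, with $\mathbf i=\operatorname{diag}(i,-i)$. For each node $g$ of formal degree $e$ and each $v\in\{\mathbf i,\mathbf j,\mathbf k\}$, we build a program with value
$$1+\tfrac12\eta^eg(x)v+O(\eta^{e+1})$$
as a power series in a real parameter $\eta$. A leaf has degree 1 and uses $\exp(\eta g(x)v/2)$. A sum concatenates the programs of its children. A product takes the group commutator of their programs for axes $v',v''$ with $v'v''=v$. This works because $v'v''-v''v'=2v$.

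Take $v=\mathbf i$ at the root, where $e\le2^D$. The program has at most $L=4^D$ exponential factors, so its Taylor remainder has norm at most $(L\eta)^{e+1}$. For $\eta=L^{-(e+1)}/4$, this is at most $\eta^e/4$.

With $X_0=\operatorname{diag}(-i,1)$ and $X_1=\operatorname{diag}(i,1)$, the quantity $\Delta_B$ is four times the $\mathbf i$-component of the value. It therefore has the sign of $F$, and absolute value at least $\eta^e=2^{-n^{O(1)}}$. ∎

## 7. Conclusion

We have shown that replacing a finite group by $U(k)$ does not improve the exponent of the length of a branching program, unless the gap is extremely small or the width of the classical program is fixed in advance. For constant gap, the largest possible saving lies between a factor $\Omega(\log\ell/\log\log\ell)$ and a factor $O(\ell^\varepsilon)$. In particular, a lower bound of $n^{\alpha}$ that holds for every constant width gives a lower bound of $n^{\alpha-o(1)}$ in every constant dimension, for inverse polynomial gap.

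Our width is a very large function of $k$ and $\varepsilon$. We leave open whether a single width, depending only on $k$, allows length $\ell^{1+o(1)}$.
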